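# Sharp Thresholds for Strongly Consistent Tests of Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a power divergence statistic on refining partitions can be, infinitely often, when the two variables are independent. The answer has two parts: a Poisson constant times the number of cells, and the contribution of an explicit integer number of observations that are alone in their row and column. This gives the optimal distribution-free threshold for every order $\lambda\in(-1,1)$, and shows that no universal threshold exists for $\lambda\ge1$. Pearson's $\chi^2$ statistic is the critical case. Its worst-case tail is polynomial, with an exponent that jumps at the integers, which disproves a conjecture of Gretton and Györfi. The same jumps appear in its exact p-value for bivariate normal data. On the usual shrinking cubic partitions, it yields a strongly consistent test if and only if both variables are scalar.

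## 1. Introduction

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of a pair $(X,Y)$ with values in $\mathbb R^d\times\mathbb R^{d'}$. Write $\nu$ for the law of the pair and $\mu_1,\mu_2$ for its marginals. We call a test of
$$\mathcal H_0:\ \nu=\mu_1\times\mu_2$$
*strongly consistent* if, for every $\nu$, it almost surely errs at only finitely many sample sizes.

Gretton and Györfi (2009) built such tests by partitioning the two spaces into $m_n$ and $m'_n$ cells and comparing an $L_1$ or log-likelihood statistic with a universal threshold. They conjectured a corresponding result for Pearson's statistic, and left aside the rest of the power divergence family of Read and Cressie (1988). Their thresholds come from tail bounds, and so are only sufficient. We ask what is necessary: *how large can a partition statistic be, infinitely often, under independence?*

For the power divergence $D_{n,\lambda}$ of order $0<\lambda<1$, the worst case over distributions and partitions turns out to be
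$$\gamma_\lambda\,\frac{m_nm'_n}{n}+\frac{2\kappa}{\lambda(1+\lambda)}\,n^{\lambda-1}.$$
Here $\gamma_\lambda$ is an explicit constant, and $\kappa$ is the largest integer for which $\sum_n(m_nm'_n/n)^\kappa$ diverges. Only the first term is present for $\lambda\le0$, and only the second for $\lambda\ge1$. For Pearson's statistic, $\lambda=1$, the worst-case upper limit is therefore the positive integer $\kappa$.

The sensitivity of Pearson's statistic to small cells is well known. Quine and Robinson (1985) studied its large deviations and efficiency for goodness of fit. Haberman (1988) showed that small expected counts can bias the test. Poisson limits were found by Rempała and Wesołowski (2016) for goodness of fit, and by Berrett and Samworth (2021) for $2\times2$ tables. For the log-likelihood, the inequalities of Agrawal (2020, 2022) remove a logarithm from the threshold of Gretton and Györfi. To our knowledge, the worst-case tail of the Pearson independence statistic and the optimal almost sure thresholds had not been determined.

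Several ingredients have precedents. Poisson means like those defining $\gamma_\lambda$ occur in Morris (1975) and Paninski (2003). The integer exponents reflect the principle that a sum of truncated heavy-tailed terms becomes large through the fewest possible big jumps, proved for independent terms by Kerriou and Mörters (2022). The contrast between the line and the plane parallels that for uncentred maximal functions of general measures (Sjögren, 1983).

Section 2 treats the tail of Pearson's statistic and the test calibrated by shuffling. Section 3 gives the optimal thresholds for the whole family, and then examines cubic partitions. The two longer proofs are in the appendices.

## 2. Pearson $\chi^2$ statistic

Let $\mathcal P_n$ and $\mathcal Q_n$ be deterministic Borel partitions of $\mathbb R^d$ and $\mathbb R^{d'}$ into at most $m_n$ and $m'_n$ sets, called rows and columns. Put
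$$k_n=m_nm'_n,\qquad \theta_n=k_n/n.$$
The partitions are *shrinking* if, for each ball, the largest diameter of a row or column meeting it tends to zero.

For a cell $c=A\times B$, let $N_c$ be the number of the first $n$ observations in $c$. Let $R_c$ and $S_c$ be its row and column totals, and let $E_c=R_cS_c/n$. Cells with $E_c=0$ are omitted from all sums. Pearson's statistic is
$$\chi_n^2=\sum_c\frac{(N_c-E_c)^2}{nE_c}=\sum_c\frac{N_c^2}{R_cS_c}-1.$$

An observation is *isolated* if it is alone in both its row and its column. Then
$$\text{if } j<n \text{ given observations are isolated, then } \chi_n^2\ge j. \tag{1}$$
Indeed, each of them contributes $1$ to the last sum. The other observations form a table of their own, which contributes at least $1$ by the Cauchy–Schwarz inequality.

Write $\mathbf P^*$ and $\mathbf E^*$ for the law of the table when the $Y_i$ are permuted uniformly at random. Under $\mathcal H_0$ this is the conditional law given the totals, so bounds that are uniform in the totals also hold under $\mathbf P$. We write $(x)_j=x(x-1)\cdots(x-j+1)$. Constants $C$ may change from line to line, and never depend on $n$ or on the totals. We first collect three standard comparisons with the Poisson law.

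**Lemma 1** *Fix the row and column totals.*

*(a) For integers $j_c\ge0$, $\ \mathbf E^*\prod_c(N_c)_{j_c}\le\prod_c(eE_c)^{j_c}$.*

*(b) With $\sigma_c=\max(1,\sqrt{E_c})$, $\ \mathbf E^*\exp\{u(N_c-E_c)/\sigma_c\}\le\exp(e^{|u|})$ for all real $u$.*

*(c) The $\mathbf P^*$-probability of any set of tables is at most $(e\sqrt n)^{m_n+m'_n}$ times its probability when the entries are independent Poisson variables with means $E_c$.*

**Proof** (a) Let $j=\sum_c j_c$, and let $j_A,j_B$ be the corresponding sums along row $A$ and column $B$, whose totals are $R_A,S_B$. The expectation vanishes if $j>n$. Otherwise it equals $\prod_A(R_A)_{j_A}\prod_B(S_B)_{j_B}/(n)_j$, and $(n)_j\ge(n/e)^j$.

(b) The count $N_c$ is hypergeometric, so its moment generating function is at most that of the corresponding binomial (Hoeffding, 1963, Theorem 4). The logarithm of the left side is thus at most $E_c(e^{u/\sigma_c}-1-u/\sigma_c)$. Expand the exponential and use $E_c\le\sigma_c^j$ for $j\ge2$.

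(c) A table with the given totals has $\mathbf P^*$-probability $\prod R_A!\prod S_B!/(n!\prod N_c!)$. Its ratio to the Poisson probability is
$$\frac{(n/e)^n}{n!}\prod_A\frac{R_A!}{(R_A/e)^{R_A}}\prod_B\frac{S_B!}{(S_B/e)^{S_B}},$$
and $1\le r!/(r/e)^r\le e\sqrt r$ for $r\ge1$. ■

Suppose that $\mathcal H_0$ holds and $k_n\le n$ for large $n$. Part (b) with $u=\pm4$ and the Borel–Cantelli lemma show that a.s., for all large $n$,
$$|N_c-E_c|\le\sigma_c\log n\quad\text{for every }c. \tag{2}$$

We use three further elementary facts. First, if $0\le v_c\le v$ and $\sum_cv_c\ge t>(p-1)v$, then summing over one index at a time gives
$$\sum_{c_1,\dots,c_p\text{ distinct}}v_{c_1}\cdots v_{c_p}\ge\big(t-(p-1)v\big)^p. \tag{3}$$
Second, every integer $J\ge0$ satisfies the Bonferroni inequality
$$\ell!\,\mathbf 1\{J=\ell\}\ge(J)_\ell-(J)_{\ell+1}. \tag{4}$$
Third, take $n$ i.i.d. points, disjoint sets of probabilities $p_u$, and $j\le n$. Let $W$ count the sets containing exactly one point, that point having index at most $j$. Then
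$$\max_up_u\to0,\quad \mathbf EW\to\infty\quad\Longrightarrow\quad W/\mathbf EW\to1\text{ in probability}. \tag{5}$$
To see this, note that set $u$ is counted with probability $\pi_u=jp_u(1-p_u)^{n-1}$. Two sets are both counted with probability
$$j(j-1)p_up_v(1-p_u-p_v)^{n-2}\le\frac{\pi_u\pi_v}{(1-p_u)(1-p_v)},$$
so Chebyshev's inequality applies.

### 2.1 Large deviations

By analogy with goodness of fit, Gretton and Györfi (2009, Appendix B.1) conjectured that under $\mathcal H_0$,
$$\mathbf P\left\{\chi_n^2>\left(\frac{2k_n^{3/2}(\log(n+k_n)+1)}{n\log k_n}\right)^2\right\}\le e^{-k_n}. \tag{6}$$
The true worst-case tail is polynomial.

**Theorem 2** *Let $t>0$ be a non-integer, let $\ell=\lceil t\rceil$, and suppose $\theta_n\le1/2$. If $s$ rows and $s'$ columns have total one, then*
$$\frac{(s)_\ell(s')_\ell}{2\,\ell!\,n^\ell}\le\mathbf P^*\{\chi_n^2>t\}\le C_t\,\theta_n^{\ell}.$$
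*If the partitions consist of exactly $m_n>\ell$ and $m'_n>\ell$ nonempty sets, then*
$$C_t^{-1}\theta_n^{\lceil t\rceil}\le\sup_{\nu\in\mathcal H_0}\mathbf P\{\chi_n^2>t\}\le C_t\,\theta_n^{\lceil t\rceil}.$$
*The constant $C_t$ depends only on $t$.*

**Proof** We have
$$\chi_n^2\le U+V+\theta_n,\qquad U=\sum_{E_c\le1}\frac{N_c^2}{nE_c},\qquad V=\sum_{E_c>1}\frac{(N_c-E_c)^2}{nE_c}. \tag{7}$$
Write $t=\ell-1+2\delta$. Lemma 1(b) and Minkowski's inequality bound the $L_\ell$ norm of $V+\theta_n$ by $C\theta_n$. Hence $\mathbf P^*\{V+\theta_n>\delta\}\le C\theta_n^\ell$.

Every term of $U$ lies in $[0,1]$. Since $N^2=(N)_2+N$, Lemma 1(a) shows that a product of $\ell$ distinct terms has expectation at most $((e^2+e)/n)^\ell$. By (3) and Markov's inequality,
$$\mathbf P^*\{U>\ell-1+\delta\}\le(11\theta_n/\delta)^\ell.$$
This proves both upper bounds.

For the first lower bound we may assume $s,s'\ge\ell$, so that $\ell\le ss'\le n/2$. The number $J$ of isolated observations satisfies $\mathbf E^*(J)_j=(s)_j(s')_j/(n)_j$. Consequently
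$$\mathbf E^*(J)_{\ell+1}\le\frac{ss'}n\,\mathbf E^*(J)_\ell\le\tfrac12\,\mathbf E^*(J)_\ell,$$
and the bound follows from (4) and (1).

Finally, give probability $1/n$ to each of $m_n-1$ rows and each of $m'_n-1$ columns. Then $s$ and $s'$ are independent, and
$$\mathbf E(s)_\ell\ge(m_n-1)_\ell\,(n)_\ell\, n^{-\ell}(1-\ell/n)^{n-\ell}\ge m_n^\ell/C.$$
The analogous bound holds for $s'$. Averaging the first lower bound gives the second. ■

If $k_n\asymp n^\omega$ with $0<\omega<2/3$, the threshold in (6) tends to zero. Theorem 2 with $t=1/2$ shows that the left side of (6) can be of order $n^{\omega-1}$ or larger. Thus (6) is false.

### 2.2 Shuffling test

One may try to avoid universal thresholds by using the exact permutation p-value $p_n$. This is the $\mathbf P^*$-probability of a statistic at least as large as the observed $\chi_n^2$. Rejecting when $p_n\le\alpha_n$, with $\sum\alpha_n<\infty$, gives only finitely many false rejections. The price is a loss of consistency, even for normal data.

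The *cubic partition with exponent $a>0$* consists of the cubes $n^{-a}(z+[0,1)^d)$, $z\in\mathbb Z^d$, that meet $[-\log n,\log n]^d$, together with the complement of their union.

**Theorem 3** *Let $(X,Y)$ be standard bivariate normal with correlation $\rho$, where $|\rho|<1$ and $\rho^2/(1-\rho^2)$ is not an integer. Use for both variables the cubic partition with exponent $a<(1-|\rho|)/2$. Then*
$$\frac{\log p_n}{\log n}\longrightarrow-(1-2a)\left\lceil\frac{\rho^2}{1-\rho^2}\right\rceil\quad\text{in probability.}$$

The proof is in Appendix A. For $a<0.15$, correlations $0.01$ and $0.7$ thus give p-values of the same order $n^{-(1-2a)+o(1)}$.

More generally, if $0<|\rho|<1/\sqrt2$ in Theorem 3, then $\mathbf P\{p_n>1/n\}\to1$. Summable levels satisfy $\alpha_n\le1/n$ along a subsequence. The shuffling test therefore accepts $\mathcal H_0$ infinitely often, almost surely.

## 3. Power divergence statistic

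For $\lambda>-1$ with $\lambda\ne0$, put $b_\lambda=2/(\lambda(1+\lambda))$ and
$$\phi_\lambda(u)=b_\lambda\big(u^{1+\lambda}-1-(1+\lambda)(u-1)\big).$$
Put also $\phi_0(u)=2(u\log u-u+1)$. These functions are nonnegative. With $f(N,E)=E\phi_\lambda(N/E)$, the power divergence statistic is
$$D_{n,\lambda}=\frac1n\sum_cf(N_c,E_c).$$
Thus $D_{n,1}=\chi^2_n$, and $D_{n,0}=2I_n$, where $I_n$ is the log-likelihood statistic. We exclude $\lambda\le-1$, for which a single empty cell makes the statistic infinite.

### 3.1 Strongly consistent test

Assume that for some $\eta>0$ and all large $n$,
$$\min(m_n,m'_n)\ge n^\eta,\qquad\theta_n\le n^{-\eta}. \tag{8}$$
Let $\Pi_x$ be a Poisson variable with mean $x$, and define
$$\gamma_\lambda=\sup_{x>0}\mathbf Ef(\Pi_x,x),\qquad\kappa=\max\Big\{\ell\in\mathbb N:\sum_n\theta_n^\ell=\infty\Big\}.$$
For $\lambda\le1$ we have $\phi_\lambda(u)\le C(u-1)^2$, so $\gamma_\lambda<\infty$. Also $1\le\kappa\le1/\eta$. If $k_n\asymp n^\omega$, then $\kappa=\lfloor1/(1-\omega)\rfloor$. Set
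$$\tau_n=\begin{cases}\gamma_\lambda\theta_n,&-1<\lambda\le0,\\ \gamma_\lambda\theta_n+\kappa b_\lambda n^{\lambda-1},&0<\lambda<1,\\ \kappa b_\lambda n^{\lambda-1},&\lambda\ge1.\end{cases}$$

**Theorem 4** *Let $\lambda>-1$, and let $m_n,m'_n$ satisfy (8).*

*(a) In all dimensions, for all partitions and every $\nu\in\mathcal H_0$,*
$$\limsup_{n\to\infty}D_{n,\lambda}/\tau_n\le1\quad a.s.$$

*(b) For every $\varepsilon>0$ there are shrinking partitions of $\mathbb R$ into at most $m_n$ and $m'_n$ intervals such that, for $X$ and $Y$ independent and uniform on $[0,1]$,*
$$\limsup_{n\to\infty}D_{n,\lambda}/\tau_n>1-\varepsilon\quad a.s.$$

The proof is in Appendix B.

**Corollary 5** *Assume (8), and let $0<\varepsilon<1$.*

*(a) If $-1<\lambda<1$, the test that rejects $\mathcal H_0$ when $D_{n,\lambda}>(1+\varepsilon)\tau_n$ is strongly consistent for all shrinking partitions. This fails with $1-\varepsilon$ in place of $1+\varepsilon$.*

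*(b) If $\lambda\ge1$, there are shrinking partitions for which no deterministic sequence $t_n$ makes the test that rejects when $D_{n,\lambda}>t_n$ strongly consistent.*

**Proof** (a) Theorem 4 gives both statements under $\mathcal H_0$. For the alternative, let $L_n=n^{-1}\sum_c|N_c-E_c|$. Gretton and Györfi (2009, eq. (10)) show that $\liminf L_n>0$ a.s. whenever $\nu\notin\mathcal H_0$, the partitions are shrinking and $\theta_n\to0$. Since $(u-1)^2\le C(1+u)\phi_\lambda(u)$, the Cauchy–Schwarz inequality gives $L_n^2\le CD_{n,\lambda}$. As $\tau_n\to0$, the test eventually rejects.

(b) Let $X$ and $Y$ each take two values, with all four pairs having positive probability. Then $D_{n,\lambda}$ converges a.s. to the divergence of this $2\times2$ table, which can be positive and arbitrarily small. Strong consistency therefore forces
$$\limsup_{n\to\infty} t_n\le0. \tag{9}$$
But Theorem 4(b) gives $\limsup D_{n,\lambda}>0$ a.s. for an independent pair. ■

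For $I_n$, the threshold of Gretton and Györfi is of order $\theta_n\log n$, and Agrawal's (2020) bound gives $(1+\varepsilon)\theta_n$. The optimal multiple of $\theta_n$ is $\gamma_0/2$, numerically about $0.580$. For the order $\lambda=2/3$ recommended by Read and Cressie, isolated observations determine the threshold whenever $k_n=o(n^{2/3})$. It is then asymptotic to $1.8\,\kappa\,n^{-1/3}$.

### 3.2 Cubic partitions

The partitions in Theorem 4(b) are chosen to be unfavourable. For the standard partitions, the outcome depends on the dimension.

**Theorem 6** *Use cubic partitions with exponents $a$ and $a'$, where $ad+a'd'<1$, and let $m_n,m'_n$ be their sizes.*

*(a) If $d=d'=1$, the test that rejects $\mathcal H_0$ when $\chi_n^2>\theta_n\log^5n$ is strongly consistent.*

*(b) If $\max(d,d')\ge2$, there are independent, bounded $X$ and $Y$ with densities such that a.s. $\chi_n^2\ge1$ infinitely often. No deterministic threshold then gives a strongly consistent test.*

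**Proof** (a) The alternative is handled as in Corollary 5, so assume $\mathcal H_0$. Let $c(i)$ be the cell of observation $i$ at time $n$. By (2) and (7), a.s. for large $n$,
$$\chi_n^2\le\theta_n(1+\log^2n)+(1+\log n)\sum_{i\le n}\frac1{R_{c(i)}S_{c(i)}}. \tag{10}$$
We bound the sum simultaneously for $M\le n<2M$, where $M=2^j$.

Cover $[-\log(2M)-1,\log(2M)+1]$ by consecutive half-open intervals of length $(2M)^{-a}$, and add the two remaining half-lines. This gives at most $Cm_M$ intervals. If $x$ lies in one of them, $I$, then for each $n\in[M,2M)$ the row containing $x$ includes $I\cap(-\infty,x]$ or $I\cap[x,\infty)$.

For $i<2M$, take $x=X_i$, and count the points with indices in $\{1,\dots,M\}\cup\{i\}$ in each of these two sets. Let $r_i\ge1$ be the smaller count. Then $R_{c(i)}\ge r_i$ for all $n\in[M,2M)$ with $n\ge i$.

Among $u$ points of an interval $I$, the $v$-th smallest has count at least $\min(v,u+1-v)$. The reciprocals of these counts sum to at most $2(1+\log u)$. By exchangeability,
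$$\mathbf E\{1/r_i\}\le Cm_M(\log M)/M.$$
Define $r'_i$ in the same way from the $Y$ sample. It is independent of $r_i$, so
$$\mathbf E\sum_{i<2M}\frac1{r_ir'_i}\le C\theta_M\log^2M.$$
This sum exceeds $\theta_M\log^{7/2}M$ with probability at most $Cj^{-3/2}$. Since $\theta_M\le C\theta_n$, the Borel–Cantelli lemma and (10) give $\chi_n^2=O(\theta_n\log^{9/2}n)$ a.s.

(b) Suppose $d'\ge2$, and write $h_t=t^{-a'}$. For $t\ge3$, the cube
$$B_t=[0,h_t)\times[h_t,2h_t)\times[0,h_t)^{d'-2}$$
is a column at time $t$. For $t\ge2$, consider the boxes
$$\Gamma_t=[h_{t+1},h_t)\times[h_t,\min(h_{t-1},2h_t))\times[0,h_t)^{d'-2}.$$
The cube $B_t$ contains $\Gamma_t$ and meets no other $\Gamma_u$. The first coordinate excludes $u<t$, and the second excludes $u>t$.

Inside the unit ball of $\mathbb R^d$, choose pairwise disjoint closed balls: one of stage $0$, and $j^3$ of stage $j$ for each $j\ge1$. Then choose integers $M_j\ge3$ with $M_{j+1}\ge2M_j$, growing so fast that

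- for $n\ge M_j$, no row meets two balls of stages at most $j$;
- $\sum_jj^3/M_j<1$, and $M_j\sum_{i>j}i^3/M_i\to0$.

Let $\mu_1$ give mass $1/M_j$ to each ball of stage $j\ge1$, and the remaining mass to the ball of stage $0$. Let $\mu_2$ give mass $1/(2j^2M_j)$ to each box $\Gamma_t$ with $M_j<t\le2M_j$, called a box of stage $j$, and the remaining mass to $\Gamma_2$. Spread the mass uniformly within each ball and box.

Let $F_j$ be the set of $i\le M_j$ such that $X_i$ lies in a ball of stage $j$ containing no other of $X_1,\dots,X_{2M_j}$. Define $F'_j$ likewise from the $Y_i$ and the boxes of stage $j$. By (5),
$$|F_j|\sim e^{-2}j^3,\qquad|F'_j|\sim M_j/(2j^2)\quad\text{in probability.}$$
Given their sizes, these are independent uniform subsets of $\{1,\dots,M_j\}$. They are therefore disjoint with conditional probability at most $\exp(-|F_j||F'_j|/M_j)$, which tends to zero in probability.

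Hence, with probability tending to one, there is an $i\in F_j\cap F'_j$, and none of $X_1,\dots,X_{2M_j}$ lies in a ball of a later stage. Let $t\in(M_j,2M_j]$ be such that $Y_i\in\Gamma_t$. Observation $i$ is isolated at time $t$, so $\chi_t^2\ge1$ by (1). Events whose probabilities tend to one occur infinitely often a.s. The last assertion follows from (9). ■

## 4. Conclusion

Under (8), a power divergence of order $\lambda>-1$ gives a strongly consistent test for all shrinking partitions exactly when $\lambda<1$, and $\tau_n$ is then the optimal universal threshold. At $\lambda=1$, each isolated observation adds a whole unit to the statistic. This accounts for the integer exponents in the tail and in the normal p-value, and for the failure on cubic partitions in the plane.

Two questions remain. The power of the logarithm in Theorem 6(a) has not been optimised. For cubic partitions in higher dimensions, Theorems 4 and 6 place the worst-case value of $\limsup\chi_n^2$ between $1$ and $\kappa$. This determines it when $ad+a'd'<1/2$, but not for finer partitions.

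## Appendix A. Proof of Theorem 3

Put $\Delta=\rho^2/(1-\rho^2)$, $h=n^{-a}$ and $\mu=\mu_1\times\mu_2$. A Gaussian integration gives $\int(d\nu/d\mu)^2d\mu=1+\Delta$. We first show that $\chi^2_n\to\Delta$ in probability.

Let $\nu_n$ be the empirical measure, and $\mu_n$ the product of its marginals. Take a continuous, compactly supported function $g$, and functions $g_n$ that are constant on cells and converge uniformly to $g$. Applying $x^2/y\ge2xg_n-yg_n^2$ in each cell gives
$$1+\chi_n^2\ge2\int g_n\,d\nu_n-\int g_n^2\,d\mu_n\longrightarrow2\int g\,d\nu-\int g^2d\mu\quad\text{a.s.}$$
Letting $g$ approach $d\nu/d\mu$ in $L_2(\mu)$, we obtain
$$\liminf_{n\to\infty}\chi_n^2\ge\Delta\quad\text{a.s.} \tag{11}$$

Let $Z_n$ be the sum of $N_c^2/(R_cS_c)$ over the bounded cells, with $0/0=0$. With probability tending to one, all observations lie in these cells, and then $Z_n=1+\chi_n^2$.

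Fix a bounded cell of probability $\pi$, with row and column probabilities $p$ and $q$. For a binomial$(j,p)$ variable $T$,
$$\mathbf E\frac1{(T+1)(T+2)}\le\frac1{(j+1)(j+2)p^2}. \tag{12}$$
Condition on two specified observations falling in the cell, and let $R',S'$ be the totals among the other $n-2$. The Cauchy–Schwarz inequality and (12) give
$$\mathbf E\frac{(N_c)_2}{R_cS_c}=n(n-1)\pi^2\,\mathbf E\frac1{(R'+2)(S'+2)}\le\frac{\pi^2}{pq}.$$
By Jensen's inequality, these bounds sum to at most $1+\Delta$.

Next put $\beta=1/(1+|\rho|)$. For a binomial$(n-1,p)$ variable $T$, (12) gives
$$\mathbf E(T+1)^{-2}\le\min\{1,2(np)^{-2}\}\le2(np)^{-2\beta}.$$
Conditioning on one observation in the same way, we get
$$\mathbf E\frac{N_c}{R_cS_c}\le2n^{1-2\beta}\,\pi\,(pq)^{-\beta}.$$
Since $x^2-2\rho xy+y^2\ge(1-|\rho|)(x^2+y^2)$, the joint density is at most $C\psi(x)^\beta\psi(y)^\beta$, where $\psi$ is the standard normal density. Hölder's inequality then gives $\pi\le Ch^{2-2\beta}(pq)^\beta$. There are at most $Ch^{-2}\log^2n$ cells, so
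$$\mathbf EZ_n\le1+\Delta+Cn^{1-2\beta(1-a)}\log^2n=1+\Delta+o(1),$$
because $a<(1-|\rho|)/2$. By (11) and $Z_n\ge0$, the negative part of $Z_n-1-\Delta$ tends to zero in mean. The positive part then does too, and $\chi_n^2\to\Delta$ in probability.

For large $n$, the set $\{x>0:1\le nh\psi(x)\le2\}$ is a subinterval of $[0,\log n]$ with length of order $(\log n)^{-1/2}$. It contains $n^{a-o(1)}$ rows, each of probability between $1/n$ and $2/n$. By (5), $s\ge n^{a-o(1)}$ with probability tending to one, and the same holds for $s'$. Also $\theta_n=n^{2a-1+o(1)}$.

Choose $\lceil\Delta\rceil-1<t_1<\Delta<t_2<\lceil\Delta\rceil$. With probability tending to one, $p_n$ lies between the $\mathbf P^*$-tails at $t_2$ and $t_1$. By Theorem 2, both are $n^{-(1-2a)\lceil\Delta\rceil+o(1)}$. ■

## Appendix B. Proof of Theorem 4

We drop the index from $m_n,m'_n,k_n,\theta_n$. "Eventually" means almost surely for all large $n$.

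### B.1 Upper bound

Fix $\varepsilon>0$, and put $\xi=\eta/(8\max(1,\lambda))$ and $B=n^{\eta/4}$. When $\lambda>0$, call a cell *rare* if $E_c\le n^{-\xi}$, and *ordinary* otherwise. When $\lambda\le0$, call every cell ordinary.

**Ordinary cells.** We first check that eventually
$$f(N_c,E_c)\le B\quad\text{for every ordinary cell}. \tag{13}$$
Write $Q=(N-E)^2/E$. If $\lambda\le1$, or if $N\le2E$, then $f\le CQ$. If $\lambda>1$ and $N>2E$, then $N\ge1$, and
$$f\le b_\lambda N^{1+\lambda}E^{-\lambda}\le b_\lambda(N^2/E)^\lambda\le b_\lambda(4Q)^\lambda.$$
By (2), $Q\le n^\xi\log^2n$ whenever $E>n^{-\xi}$, which gives (13) for these cells. For the remaining ordinary cells, $\lambda\le0$ and $E\le1$. Since $N/E\le n$, we then have $f\le C(E+N\log n)\le C\log^2n$, again by (2). This proves (13).

If $\lambda\ge1$, the ordinary cells thus contribute at most $kB=o(n^\lambda)$ to $nD_{n,\lambda}$.

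If $\lambda<1$, apply Lemma 1(c), and then Hoeffding's inequality for independent variables in $[0,B]$ with means at most $\gamma_\lambda$:
$$\mathbf P^*\Big\{\sum_c\min\{f(N_c,E_c),B\}>(\gamma_\lambda+\varepsilon)k\Big\}\le(e\sqrt n)^{m+m'}e^{-2\varepsilon^2k/B^2}.$$
By (8), $m+m'\le2kn^{-\eta}$, whereas $k/B^2=kn^{-\eta/2}\ge n^\eta$. The bound is therefore summable. By (13), the ordinary cells eventually contribute at most $(\gamma_\lambda+\varepsilon)k$. This completes the case $\lambda\le0$.

**Rare cells.** Let $\lambda>0$ and $A_n=k+n^\lambda$, so that $A_n\asymp n\tau_n$. We have
$$f(N_c,E_c)\le b_\lambda w_c+2E_c,\qquad w_c=N_c^{1+\lambda}E_c^{-\lambda}.$$
The $E_c$ of the rare cells sum to $o(k)$. It is thus enough to show that eventually
$$\sum_{c\text{ rare}}w_c\le\kappa n^\lambda+\varepsilon A_n. \tag{14}$$

Put $K=\lceil3/\xi\rceil$. By Lemma 1(a), some rare cell has $N_c\ge K$ with probability at most $n(en^{-\xi})^K\le Cn^{-2}$. So eventually $N_c<K$ in all rare cells.

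Put $\zeta=\xi(1-\lambda)$ if $\lambda<1$, and $\zeta=\eta$ if $\lambda\ge1$. Rare cells satisfy $1/n\le E_c\le n^{-\xi}$, so in both cases
$$\sum_{c\text{ rare}}E_c^{1-\lambda}\le n^{-\zeta}A_n. \tag{15}$$
Let $p=\lceil2/\zeta\rceil$, and choose a constant $L$ with $K^{1+\lambda}L^{-\lambda}\le\varepsilon/(2p)$.

First consider the rare cells with $R_cS_c\le L$, and let $T$ be the number of observations in them. Their $E_c$ sum to at most $L\theta$. Lemma 1(a) and the multinomial expansion of falling factorials give
$$\mathbf P^*\{T>\kappa\}\le\mathbf E^*(T)_{\kappa+1}\le(eL\theta)^{\kappa+1}.$$
This is summable by the definition of $\kappa$. Since $w_c\le N_cn^\lambda$, these cells eventually contribute at most $\kappa n^\lambda$ to (14).

For the rare cells with $R_cS_c>L$, let $v_c=w_c\mathbf 1\{N_c<K\}$. Then
$$v_c\le\varepsilon A_n/(2p)\qquad\text{and}\qquad v_c\le K^\lambda N_cE_c^{-\lambda}.$$
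By (3), Lemma 1(a) and (15),
$$\mathbf P^*\Big\{\sum_cv_c>\varepsilon A_n\Big\}\le\left(\frac{2eK^\lambda n^{-\zeta}}{\varepsilon}\right)^p\le Cn^{-2}.$$
This proves (14). Letting $\varepsilon\to0$ along a sequence gives part (a).

### B.2 Lower bound

We construct random partitions, independent of the data, and then fix a realisation. Fix $x>0$ and $\delta\in(0,1)$. For large $n$, the rows are formed as follows.

1. In $[0,1/2)$, place $\lfloor(1-\delta)m\rfloor$ consecutive *main* intervals of length $\sqrt{x\theta}/m$.
2. Divide $[1/2,1)$ into $n$ equal *slots*. Group them into $z=\lfloor\delta m/6\rfloor$ *blocks* of consecutive slots, each containing between $n/(2z)$ and $2n/z$ slots. Mark one slot uniformly at random in each block, and cut the block at the endpoints of that slot. This gives at most $3z$ intervals.
3. Cut the rest of $\mathbb R$ into at most $\delta m/2$ intervals, in such a way that the partitions are shrinking.

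The columns are formed likewise, with $m'$ and $z'=\lfloor\delta m'/6\rfloor$. All marks are independent, including those for different $n$.

**Main cells.** A product of two main intervals has probability $x/n$. Its expected row and column totals are $m'\sqrt{x/\theta}$ and $m\sqrt{x/\theta}$, and both tend to infinity. Hence $E_c\to x$ in probability, and the counts in two distinct main cells converge in law to independent copies of $\Pi_x$.

The joint law for two main cells depends only on whether they share a row, a column or neither. So, for each fixed $b$, the average of $\min\{f(N_c,E_c),b\}$ over the main cells converges in $L_2$ to $\mathbf E\min\{f(\Pi_x,x),b\}$. Taking $b$ large, we find that with probability tending to one,
$$\sum_{c\text{ main}}f(N_c,E_c)\ge(1-\delta)^3k\,\mathbf Ef(\Pi_x,x). \tag{16}$$

**Isolated observations.** Call observation $i\le n$ *good* if each of $X_i$ and $Y_i$ lies alone in a slot. By (5), the number of $X_i$ that are alone in a slot is asymptotic to $n/(2\sqrt e)$ in probability, and likewise for the $Y_i$. The two index sets are independent, and uniform given their sizes. The number of good observations is therefore asymptotic to $n/(4e)$ in probability.

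Let $H_n$ be the event that (16) holds, at least $n/12$ observations are good, and no block of either variable contains more than $n/(48\kappa)$ points. This event depends only on the data. Using the Glivenko–Cantelli theorem for the last requirement, we have $\mathbf P(H_n)\to1$.

Let $J_n$ count the good observations whose two slots are both marked. These observations are isolated. Write $\mathbf P'$ and $\mathbf E'$ for probability and expectation over the marks, given the whole data sequence.

A good observation is counted with probability between $zz'/(4n^2)$ and $4zz'/n^2$. Two good observations that share a block cannot both be counted. Good observations that pairwise share no block are counted independently. On $H_n$, there are at least $(n/24)^\kappa$ ordered $\kappa$-tuples of the latter kind. It follows that, on $H_n$,
$$\mathbf E'(J_n)_\kappa\ge\Big(\frac{zz'}{96n}\Big)^\kappa,\qquad\mathbf E'(J_n)_{\kappa+1}\le\frac{4zz'}n\,\mathbf E'(J_n)_\kappa\le\tfrac12\,\mathbf E'(J_n)_\kappa.$$
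By (4), for large $n$,
$$\mathbf P'\{J_n=\kappa\}\ge C^{-1}\theta_n^\kappa\,\mathbf 1_{H_n}.$$

Since $\sum\theta_n^\kappa=\infty$ and $\mathbf P(H_n)\to1$, the ratio $\sum_{n\le M}\theta_n^\kappa\mathbf 1_{H_n}\big/\sum_{n\le M}\theta_n^\kappa$ tends to one in mean. Thus $\sum\theta_n^\kappa\mathbf 1_{H_n}=\infty$ a.s. Given the data, the $J_n$ are independent. By the second Borel–Cantelli lemma, $H_n\cap\{J_n=\kappa\}$ occurs infinitely often a.s. By Fubini's theorem, this remains true for some fixed realisation of all the marks.

At these times (16) holds, and there are $\kappa$ isolated observations outside the main cells. For $\lambda>0$, each contributes $f(1,1/n)=(1+o(1))b_\lambda n^\lambda$ to $nD_{n,\lambda}$. All other contributions are nonnegative. Take $\delta$ small and, if $\lambda<1$, take $x$ with $\mathbf Ef(\Pi_x,x)$ close to $\gamma_\lambda$. This gives part (b). ■
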